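# Asymmetric Averaging Gives DeceFL the Convergence Exponent of Centralized Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In DeceFL, each client averages its neighbors' models and subtracts a local gradient. For $\mu$-strongly convex losses and learning rate $\delta/(t+\Gamma)$ with $\delta\mu>1$, the error after $T$ rounds is $O(1/T)$. Centralized gradient descent with the same learning rate has error $O(T^{-\delta\mu})$. We ask whether the averaging weights alone can close this gap. The answer depends on symmetry. No sequence of symmetric, or even doubly stochastic, matrices beats $1/T$ in the worst case. Yet on every connected network of at least five clients, and for every $q<\delta\mu$, there are asymmetric averaging weights that bring all clients within $O(T^{-q})$ of the optimum at round $T$. These weights are nonnegative and work for all infinitely differentiable losses with given curvature bounds. With a constant learning rate $\eta$, they reduce the bias from $O(\eta)$ to $O(\eta^p)$ for any prescribed $p$.

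---

Yuan et al. [1] proposed DeceFL, a serverless framework built on decentralized gradient descent [2]. They emphasize that its communication topology can be designed freely and changed at every round, and they describe federated averaging and swarm learning as particular choices of weights. A footnote restricts the weights to symmetric matrices, as a notational convenience. This raises two questions. How much accuracy can the freedom to design the topology provide? And does symmetry cost anything?

Heterogeneous data bias the iteration by an amount proportional to the learning rate [3]. The established remedies change the algorithm. EXTRA and gradient tracking converge linearly by storing additional vectors [4, 5], and Richardson–Romberg extrapolation removes the first-order bias by combining two runs [6]. Work on topology design retains the iteration and improves the network and heterogeneity factors in its bounds [7–9]. Asymmetric weights have been studied together with correction or tracking variables [10, 11]. The closest results concern the order in which losses are visited. Palindromic orders improve incremental gradient methods on quadratics [12], and reach second order on general losses when momentum is added [13]. For splitting methods with positive coefficients, second order is a classical barrier [14].

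Here we leave the update and its learning rate unchanged, and prove that: 1) doubly stochastic weights cannot remove even the first-order bias, although they may be chosen with knowledge of the data; 2) general averaging weights remove the bias to any order, without knowledge of the data; 3) the second statement holds on every connected graph with at least five clients, and no client ever averages more than two models. To our knowledge, arbitrary order has not previously been obtained from the weights alone.

## The proposed weight scheduling framework

### A. Problem formulation

There are $K$ clients on a connected undirected graph $\mathcal G$. Client $k$ has a loss $F_k:\mathbb R^n\to\mathbb R$, and $w^*$ minimizes $F=\frac1K\sum_kF_k$. The DeceFL update is
$$w_k(t+1)=\sum_{j=1}^K W_{kj}(t)\,w_j(t)-\eta_t\nabla F_k(w_k(t)).\tag{1}$$
A *schedule* is a sequence of nonnegative matrices $W(t)$ with unit row sums, where $W_{kj}(t)=0$ unless $j=k$ or $j$ is a neighbor of $k$. Symmetric schedules are doubly stochastic. We write $\bar w=\frac1K\sum_kw_k$.

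**Assumption 1.** Each $F_k$ is infinitely differentiable and $\mu I\preceq\nabla^2F_k\preceq LI$, where $0<\mu<L$.

This covers regularized linear and logistic regression. The learning rate is either that of [1],
$$\eta_t=\frac{\delta}{t+\Gamma},\qquad \delta>\frac1\mu,\qquad\frac\delta\Gamma\le\frac1L,\tag{2}$$
or a constant $\eta\le1/L$. In both cases $1/\eta_{t+1}=1/\eta_t+\theta$ with $0\le\theta<\mu$.

Under (2), centralized gradient descent contracts the error by $\prod_{t<T}(1-\mu\eta_t)\asymp T^{-\delta\mu}$, with equality for a quadratic of curvature $\mu$. This is our benchmark.

### B. Symmetric and asymmetric schedules

**Theorem 1.** Let $K\ge2$. There are scalar losses satisfying Assumption 1, a common initial model, and $c=c(K,\mu,L)>0$ such that every sequence of doubly stochastic matrices gives
$$|\bar w(T)-w^*|\ge c\,\eta_T\Big(1-\prod_{t=1}^{T-1}(1-\mu\eta_t)\Big)\qquad\text{for all }T\ge2.$$
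In particular, under (2), $\max_k|w_k(T)-w^*|=\Omega(1/T)$ uniformly over these sequences.

**Theorem 2.** Let $\mathcal G$ be connected and $K\ge5$.

(i) Use the learning rate (2), and let $0<q<\delta\mu$. For every horizon $T$ there is a schedule, depending only on $(\mathcal G,\mu,L,\delta,\Gamma,q,T)$, such that for all $n$, all losses satisfying Assumption 1 and all initial models,
$$\max_k\|w_k(T)-w^*\|\le C\,T^{-q}.$$

(ii) For every integer $p\ge1$ there are finite schedules $\mathcal B$ and $\mathcal B'$, depending only on $(\mathcal G,\mu,L,p)$, with the following property. Run $\mathcal B$ any number of times and then $\mathcal B'$ once, for $T$ rounds in total. For all losses satisfying Assumption 1, all initial models and all sufficiently small constant $\eta$,
$$\max_k\|w_k(T)-w^*\|\le C\big(\eta^p+e^{-\mu\eta T/2}\big).$$

The constants $C$, and the threshold for $\eta$, may depend on the losses and initial models. They do not depend on $T$ or $\eta$.

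*Proof:* Both theorems are proved in the Supplementary Information. ∎

Thus the worst-case performance gap $\max_kF(w_k(T))-F(w^*)$ is at least of order $T^{-2}$ under symmetry, even on the complete graph. Without symmetry it is $O(T^{-2q})$, even on a path.

The construction uses the fact that a model arriving at a client receives a gradient evaluated at *the model it displaces*. We circulate three models $a,b,u$. Model $a$ is the future output, and $u$ supplies a rich family of evaluation points. Model $b$ settles into a biased periodic orbit, so the gradients it receives sum to zero. Giving $a$ a suitably weighted share of those gradients has no net effect. Giving it slightly less of one of them therefore acts as a negative coefficient, although all weights are nonnegative.

### C. An illustrative example

A weaker cancellation can be checked by hand with two clients and constant $\eta$. As in swarm learning, both clients copy a leader. Client 1 leads for four rounds, then client 2 leads for four, and so on.

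Let $g=\nabla F_1(w^*)=-\nabla F_2(w^*)$. The implicit function theorem gives a periodic orbit $w_k(t)=w^*+\eta(c-x_k(t)g)+O(\eta^2)$, and (1) yields:

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| leader | 1 | 1 | 1 | 1 | 2 | 2 | 2 | 2 |
| $x_1$ | −1 | 0 | 1 | 2 | 3 | 2 | 1 | 0 |
| $x_2$ | −3 | −2 | −1 | 0 | 1 | 0 | −1 | −2 |

The leading model receives client 1's gradients from $t=7,0,1,2$ and client 2's from $t=3,4,5,6$. In each group the offsets $x_k(t)$ sum to zero. The eight gradients also sum to zero, by periodicity, so $\nabla^2F(w^*)c=0$ and $c=0$. If the clients finish by swapping models at phase $t=2$, both offsets become zero. Both errors are then $O(\eta^2)$, which Theorem 1 excludes for symmetric weights.

## Discussions

For the iteration (1), symmetry fixes the worst-case convergence exponent at one. Dropping it makes every exponent below the centralized one attainable. The result has three limitations.

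First, Theorem 2 is an existence theorem. We give no bound on its block lengths, expect them to be very large, and report no experiments. When extra memory is available, gradient tracking remains the practical choice.

Second, the schedule assumes a known graph, exact gradients and synchronous rounds. In part (i) it also depends on the horizon.

Finally, we do not settle networks with fewer than five clients, or whether some schedule attains or exceeds the exponent $\delta\mu$.

## Materials and Methods

The proof of Theorem 2 borrows several classical ideas. Errors are expanded as in Butcher series [15]. Lemma 2 is a Lie-bracket accessibility argument [16]. Lemma 3 linearizes around a specially built periodic trajectory, in the spirit of Coron's return method [17], and uses the Strang–Fix property of B-splines. The recursion in Lemma 4 is of Prouhet–Thue–Morse type and resembles concatenated dynamical decoupling [18]. The required forms of these tools are proved below.

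# Supplementary Information

## S1. Proof of Theorem 1

Let $\chi(x)=\sqrt{1+x^2}-1$ and $\psi=\chi'$. Then $|\psi|\le1$, $0<\psi'\le1$ and $x\psi(x)\le2\chi(x)$. By monotonicity of $\psi$,
$$|\psi(x)|\,|y|\le2\big(\chi(x)+\chi(y)\big).\tag{S1}$$
Put $\lambda=(\mu+L)/2$, $\gamma=(L-\mu)/4$ and $(s_k)=(1,-1,0,\dots,0)$. For $0<\epsilon\le\gamma$, define
$$F_k'(x)=\lambda x+\gamma\chi(x)+s_k\big(1-\epsilon\psi(x)\big).$$
Assumption 1 holds and $w^*=0$. Start every client at $0$, and set
$$E_t=\frac1K\sum_k\chi(w_k(t)),\qquad P_t=\frac1K\sum_ks_k\psi(w_k(t)).$$
The constants $c_0,C,C'$ below depend only on $K,\mu,L$.

Write $g_k=F_k'(w_k(t))$ and $w_k^+=w_k(t+1)$, so that $(W(t)w(t))_k=w_k^++\eta_tg_k$. Convexity and double stochasticity give
$$KE_t\ge\sum_k\chi(w_k^++\eta_tg_k)=KE_{t+1}+\eta_t\sum_k\psi(w_k^+)g_k+\sum_kR_k,$$
with Taylor remainders $R_k\ge0$. Since $|g_k-s_k|\le L|w_k(t)|$, (S1) shows that
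$$\frac1K\sum_k\psi(w_k^+)g_k\ge P_{t+1}-2L(E_t+E_{t+1}).$$
If $|w_1(t)|,|w_1^+|\le1/(2L)$, then $g_1\in[\frac12,\frac32]$ and $R_1\ge\psi'(2/L)\eta_t^2/8$. Otherwise $K(E_t+E_{t+1})\ge\chi(1/(2L))$, so $\eta_t\le C(E_t+E_{t+1})$. In both cases,
$$P_{t+1}\le\frac{E_t-E_{t+1}}{\eta_t}-c_0\eta_t+C(E_t+E_{t+1}).\tag{S2}$$

Averaging (1) gives $\bar w(t+1)=(1-\lambda\eta_t)\bar w(t)+\eta_t(\epsilon P_t-\gamma E_t)$. As $E_0=P_0=0$,
$$\bar w(T)=\sum_{t=1}^{T-1}\omega_t(\epsilon P_t-\gamma E_t),\qquad\omega_t=\eta_t\prod_{t<t'<T}(1-\lambda\eta_{t'}).$$
We have $\omega_{t+1}/\omega_t\le1+C\eta_{t-1}$ and $\eta_{t-1}/\eta_t=1+\theta\eta_{t-1}$. Hence $v_t=\omega_t/\eta_{t-1}$ satisfies $v_{t+1}-v_t\le C\omega_t$. Summation by parts gives $\sum_tv_t(E_{t-1}-E_t)\le C\sum_t\omega_tE_t$. Inserting (S2), we obtain
$$\bar w(T)\le(\epsilon C'-\gamma)\sum_t\omega_tE_t-\epsilon c_0\eta_T\sum_t\omega_t.$$
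Choose $\epsilon\le\gamma/C'$. The theorem follows from $\lambda\sum_t\omega_t=1-\prod_{t=1}^{T-1}(1-\lambda\eta_t)$ and $\lambda\ge\mu$. ∎

## S2. Registers and routines

For the rest of the paper, fix an integer $p\ge1$ and $0<\mu'<\mu''<\mu$. Introduce a scale $h>0$ and put
$$\eta_t=h\tau_t,\qquad v_k=w_k-w^*,\qquad f_k(v)=-h\nabla F_k(w^*+v),\qquad\bar f=\frac1K\sum_kf_k.$$
Then $\bar f(0)=0$, and (1) becomes
$$v_k(t+1)=\sum_lW_{kl}(t)v_l(t)+\tau_tf_k(v_k(t)).\tag{S3}$$
The *frozen run* is (S3) with its last term omitted.

The three *registers* $a,b,u$ are labels carried by distinct clients. An assignment of the labels to clients is a *placement*. The value $r_i$ of register $i$ is its client's model, and we also denote these values by $a,b,u$.

Client $l$ *copies* $k$ if $W_{lk}=1$. A client without instructions *holds*, meaning $W_{ll}=1$. A register *steps* from $k$ to $l$ when $l$ copies $k$ and takes over the label. It then *receives* $f_l(v_l(t))$, multiplied by $\tau_t$. A register *walks* to an unlabelled neighbor $l$ if $l$ first copies it and it steps there in the next round. At frozen values, a walking register receives only gradients evaluated at its own value. Swaps along edges connect any two placements in a bounded number of rounds.

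**Lemma 1.** There is a finite list of finite schedules, called *routines*, each depending continuously on a switch $\sigma\in[0,1]$. Each routine passes through a fixed sequence of placements, returns to the initial one, and preserves the frozen register values. At frozen values:

- If $\sigma=0$, then in each round each register $i$ receives $f_k(r_i)$, where $k$ is its client after that round.
- Setting $\sigma=1$ changes the total received by just one register $i$. The change is either $\sum_ky_k(f_k(r_j)-f_k(r_i))$ for another register $j$, or $\sum_kz_kf_k(r_i)$.

For each pair $i\ne j$, the vectors $y$ generate the same convex cone $Y$, and $\mathbf 1\in\operatorname{int}Y$. For each $i$, the vectors $z$ generate $\mathbf 1^\perp$ as a cone.

*Proof.* Take a path $k-l-m$, with register $j$ at $k$ and register $i$ at $m$. Client $l$ first forms the *courier* $\sigma v_k+(1-\sigma)v_m$. There are four continuations.

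1. Register $i$ steps to $l$ and walks back. This gives $y=e_l$.
2. Clients $l$ and $m$ swap twice. This gives $y=e_l+e_m$.
3. Suppose $l$ has a further neighbor $o$. Client $o$ copies the courier. Register $i$ walks to $l$, steps to $o$, and walks back to $m$. This gives $y=e_o$.
4. Suppose $m$ has a neighbor $o\notin\{k,l\}$. Clients $l$ and $m$ swap, and $o$ copies the courier from $m$. Register $i$ walks to $m$, steps to $o$, and walks back. This gives $y=e_l+e_o$.

Each routine uses at most four clients, and the third register holds at a fifth.

By routine 1, $e_l\in Y$ for every non-leaf $l$. Let $o$ be a leaf. If its neighbor has degree at least three, put $y^o=e_o$. Otherwise its neighbor $m$ has exactly one other neighbor $l$, which is not a leaf, and we put
$$y^o=(1-1/K)(e_m+e_o)+(e_l+e_o)/K.$$
In both cases $y^o\in Y$.

A vertex serves as $m$ for at most one leaf. It cannot also serve as $l$, because $\mathcal G$ is not the path on four vertices. Thus $\sum_oy^o$ equals one at leaves and is less than one elsewhere. Consequently $\mathbf 1$ is a strictly positive combination of the basis formed by the $y^o$ and the non-leaf $e_l$.

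For the second kind of routine, put $i$ at $k$, with an unlabelled neighbor $l$. Client $l$ copies $k$ for two rounds, and then $k$ takes $(1-\sigma)v_k+\sigma v_l$. This gives $z=e_l-e_k$. Include both orientations of every edge. ∎

We will use the routines to approximate the control system
$$\dot r_i=\bar f(r_i)+\sum_kz^i_k(s)f_k(r_i)+\sum_{j\ne i}\sum_ky^{ij}_k(s)\big(f_k(r_j)-f_k(r_i)\big).\tag{S4}$$
We also allow finitely many *jumps* $u\leftarrow(1-\alpha)u+\alpha r_j$, with $j\in\{a,b\}$ and $\alpha\in[0,1]$. Trajectories are right-continuous.

Controls are *admissible* if they are piecewise polynomial, with $y^{ij}\in Y$, $z^i\in\mathbf 1^\perp$, and all norms less than $\epsilon_0$. The small constant $\epsilon_0=\epsilon_0(\mathcal G,\mu,\mu'',L)$ is specified in Lemma 5.

## S3. Controlling the Taylor coefficients

An *instance* consists of a dimension $n$, losses satisfying Assumption 1, and an arbitrary $\mathbb R^n$-valued polynomial $\beta$ in $h$ with zero constant term. We compute modulo $h^{p+1}$. For $\nu\ge0$, define
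$$f_k^{(\nu)}[v_1,\dots,v_\nu]=-h\nabla^{\nu+1}F_k(w^*)[v_1,\dots,v_\nu],$$
so that $f_k(v)=\sum_\nu f_k^{(\nu)}[v,\dots,v]/\nu!$.

Let $\mathcal T$ be the real span of all expressions built from $\beta$ and these multilinear maps, **regarded as functions of the instance**. An identity in $\mathcal T$ therefore holds for all losses at once. An expression with more than $p$ symbols vanishes, so $\mathcal T$ is finite-dimensional. Let $\mathcal T_1$ be the span of the expressions other than $\beta$ itself. By polarization, $\mathcal T_1$ is spanned by the $f_k(v)$ with $v\in\mathcal T$.

Both (S3) and (S4) can be run in $\mathcal T$, where they compute the Taylor polynomials of the actual solutions. The value of $f_k(v)$ modulo $h^{\nu+1}$ depends only on $v$ modulo $h^\nu$. Picard iteration therefore terminates. Solutions of (S4) exist for all times, are piecewise polynomial in $s$, and depend polynomially on the controls.

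Take $a\equiv0$ and $\dot b=\bar f(b)$, with $b(0)=\beta$. Let $\Phi(s)$ be the derivative of $b(1)$ with respect to $b(s)$. It is polynomial in $s$ and restricts to an automorphism of $\mathcal T_1$.

**Lemma 2.** There are admissible controls $y^{ua},z^u$ and jumps on $[0,1)$, starting with $u\leftarrow a$, for which each of the families
$$\{f_k(u(s))\}_{k,s},\qquad\big\{\Phi(s)\big(f_k(u(s))-\bar f(b(s))\big)\big\}_{k,s}\tag{S5}$$
spans $\mathcal T_1$.

*Proof.* Suppose the controls have been chosen up to time $s_0<1$. Let $\mathcal R$ be the set of pairs $(s,u(s))$, with $s_0<s<1$, that some continuation reaches. Let $\mathcal I$ be the ideal of polynomials on $\mathbb R\times\mathcal T$ vanishing on $\mathcal R$. We claim that $\mathcal I=0$.

The polynomial vector fields preserving $\mathcal I$ form a Lie algebra $\mathfrak L$, closed under multiplication by polynomials. Short flows and small jumps stay in $\mathcal R$. Differentiating along them shows that $\mathfrak L$ contains $u\partial_u$, $(b(s)-u)\partial_u$, and
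$$\partial_s+\Big(\bar f(u)+\sum_kz_kf_k(u)+\sum_ky_k\big(f_k(0)-f_k(u)\big)\Big)\partial_u.$$
By linearity, this holds for all $y\in\mathbb R^K$ and $z\perp\mathbf 1$. Since $\bar f(0)=0$, the direction $y=\mathbf 1$ gives $\bar f(u)\partial_u\in\mathfrak L$. Hence $\partial_s$ and every $f_k(u)\partial_u$ belong to $\mathfrak L$.

Bracketing $b(s)\partial_u$ with $\partial_s$ and applying Taylor's formula gives $\beta\partial_u\in\mathfrak L$. Brackets with $u\partial_u$ separate homogeneous components, so $f_k^{(\nu)}[u,\dots,u]\partial_u\in\mathfrak L$. Bracketing this field with constant fields $v_1\partial_u,\dots,v_\nu\partial_u$ gives $\nu!f_k^{(\nu)}[v_1,\dots,v_\nu]\partial_u$. By induction on expressions, $\mathfrak L$ contains every constant field.

Thus $\mathcal I$ is closed under all partial derivatives. It contains no nonzero constant, so $\mathcal I=0$.

Now suppose a nonzero functional $\phi$ on $\mathcal T_1$ annihilates the members of one family obtained so far. For some $k$, applying $\phi$ to that family's formula gives a nonzero polynomial in $(s,u)$. For the first family this is immediate. For the second, suppose all these polynomials vanish. Setting $u=0$ and averaging over $k$ gives $\phi\Phi\bar f(b)=0$, so $\phi\Phi f_k(u)\equiv0$ and $\phi=0$.

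Since $\mathcal I=0$, we can continue to a point where this polynomial is nonzero, and then run briefly without jumps. This enlarges the span. Finitely many repetitions prove the lemma. ∎

**The baseline.** Add the control $y^{bu}=\epsilon\mathbf 1/K$, so that
$$a\equiv0,\qquad\dot b=(1-\epsilon)\bar f(b)+\epsilon\bar f(u).\tag{S6}$$
Let $\Phi$ now denote the corresponding derivative in the coupled $(b,u)$ system. By continuity, we can fix $\epsilon\in(0,1)$ so small that the controls are admissible and both families (S5) still span.

In the actual system in $\mathbb R^n$, we have $b(1)=b(0)+h\Psi(b(0),h)$ with $\Psi$ smooth. Moreover,
$$\Psi(v,0)=-\int_0^1\big[(1-\epsilon)\nabla F(w^*+v)+\epsilon\nabla F(w^*+\alpha(s)v)\big]\,ds,$$
where $\alpha(s)\in[0,1]$ is determined by the jumps. At $v=0$ this vanishes and has negative definite derivative. The implicit function theorem gives a smooth fixed point $\beta_h$ with $\beta_0=0$.

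From now on, keep only the instances in which $\beta$ is the Taylor polynomial of $\beta_h$. We retain the names $\mathcal T,\mathcal T_1$ for the restricted function spaces. Restriction preserves the spanning property.

Repeat the controls and jumps with period one on $[0,p)$. We call this the *baseline*. Along it, $b$ and $u$ are 1-periodic, because $u$ is reset at each integer time.

For controls $c$ with the same jumps, and $a(0)=0$, $b(0)=\beta$, define
$$G(c)=\big(a(p),\,b(p)-\beta\big)\in\mathcal T_1^2\cong\mathbb R^d.$$
The baseline $c_0$ satisfies $G(c_0)=0$.

**Lemma 3.** There are $\varrho>0$ and admissible controls $c(x)$, continuous in $x$ and with common breakpoints, such that $|G(c(x))-x|\le\varrho/2$ for $|x|\le\varrho$.

*Proof.* Call $\Delta$ a *variation* if $c_0+\zeta\Delta$ is admissible for small $\zeta>0$. Variations form a convex cone. We show that the derivative $DG(c_0)$ maps this cone onto $\mathcal T_1^2$.

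Since $y^{bu}\in\operatorname{int}Y$, both signs of
$$(\Delta y^{bu},\Delta z^b)=(e_k,\ e_k-\mathbf 1/K)$$
are allowed on any subinterval of the last period. They add $\pm(f_k(u)-\bar f(b))$ to $\dot b$ and leave $a$ unchanged. By the second family in (S5), the image contains $0\oplus\mathcal T_1$.

It remains to control the first component. Let $A=-h\nabla^2F(w^*)$, so $A^p=0$ on $\mathcal T$. An added term $g(s)$ in $\dot a$ changes $a(p)$, to first order, by $\int_0^pe^{(p-s)A}g(s)\,ds$.

Let $\varphi$ be the $p$-fold convolution of the indicator of $[0,1]$. It is positive on $(0,p)$. Every bounded 1-periodic $g$ of mean zero satisfies
$$\int\varphi(s)s^\nu g(s)\,ds=0\qquad(0\le\nu<p).\tag{S7}$$
Indeed, integrate by parts using periodic antiderivatives of mean zero. This shows that averaging $s^\nu g(s)$ over a sliding unit interval gives a sum of functions of the same form with smaller $\nu$. So $p$ successive averages annihilate it.

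Consider the variation
$$\Delta y^{ab}=(1-\epsilon)\varphi\,\mathbf 1/K,\qquad\Delta y^{au}=\epsilon\varphi\,\mathbf 1/K.$$
By (S6), it adds $\varphi\dot b$ to $\dot a$. By (S7), its first-order effect on $a(p)$ is zero.

Here $\Delta y^{au}$ is interior to $Y$. On any compact interval $J\subset(0,p)$, we may therefore add a small multiple, of either sign, of $(\Delta y^{au},\Delta z^a)=(e_k,e_k-\mathbf 1/K)$. Thus the first components of the image include
$$\pm\int_Je^{(p-s)A}f_k(u(s))\,ds.$$
Suppose a functional $\phi$ annihilates all these vectors. For each non-jump time $s\in(0,1)$, the polynomial
$$m\mapsto\phi\big(e^{(p-m-s)A}f_k(u(s))\big)$$
has degree less than $p$ and vanishes at $m=0,\dots,p-1$. It therefore vanishes at $m=p-s$. The first family in (S5) now forces $\phi=0$. This proves surjectivity.

Choose variations $\Delta_\nu^\pm$ with $DG(c_0)\Delta_\nu^\pm=\pm e_\nu$, and set
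$$c(x)=c_0+\sum_\nu\big(x_\nu^+\Delta_\nu^++x_\nu^-\Delta_\nu^-\big),\qquad x_\nu^\pm=\max(\pm x_\nu,0).$$
For small $x$ these controls are admissible, and $G(c(x))=x+O(|x|^2)$. ∎

## S4. Broadcasting without losing accuracy

Gradient steps continue during a broadcast, so plain copying leaves disagreements of order $\eta$. The next lemma avoids this.

**Lemma 4.** For each client $o$ there is a finite schedule $\mathcal S$, with matrix product $\mathbf 1e_o^{\mathsf T}$, that ends with $\max_k\|w_k-w_o\|=O(\eta^{p+1})$. Here $\eta$ is its first learning rate, and the bound is uniform over bounded sets of initial states.

*Proof.* Say that a finite schedule has *order $\nu$* if it takes consensus states to within $O(\eta^{\nu+1})$ of consensus. If its matrix product is $\Pi$, Taylor's theorem shows that it maps
$$\mathbf 1\otimes x+d\ \longmapsto\ \mathbf 1\otimes x'+\Pi d+\eta^{\nu+1}E(x)+O(\eta\|d\|+\eta^{\nu+2}),\tag{S8}$$
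where $x'=x+O(\eta)$ and $E$ is smooth. In particular, concatenation preserves order $\nu$.

We construct schedules $\mathcal M_\nu$ of order $\nu$ whose first matrix and matrix product both equal $I$. Start with $\mathcal M_0=(I)$.

Let $\mathcal M_\nu[Q]$ be $\mathcal M_\nu$ with its first matrix replaced by an averaging matrix $Q$. Its product is $Q$. Its action on consensus states is unchanged, so it has order $\nu$.

Edge transpositions generate all permutations. We can therefore follow $\mathcal M_\nu$ by suitable schedules $\mathcal M_\nu[Q]$ to obtain a schedule $\mathcal C$ of order $\nu$ whose product is a $K$-cycle $P$. Let $\mathcal M_{\nu+1}$ consist of $K$ repetitions of $\mathcal C$. During them, $x$ changes by $O(\eta)$ and the learning rate by $O(\eta^2)$. By (S8), the leading discrepancy is
$$\eta^{\nu+1}(I+P+\dots+P^{K-1})E(x)=\eta^{\nu+1}\mathbf 1\mathbf 1^{\mathsf T}E(x).$$
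This is a consensus vector, which completes the induction.

Finally, let $Q$ make each client copy its parent in a spanning tree rooted at $o$, with $o$ holding. Then $Q^K=\mathbf 1e_o^{\mathsf T}$. By (S8), $K$ repetitions of $\mathcal M_p[Q]$ reduce a disagreement $d$ to $O(\eta\|d\|+\eta^{p+1})$. Do this $p+1$ times. ∎

## S5. Realizing the controls on the network

Fix distinct *home* clients for $a$ and $b$. The *reference state* has $v=\beta_h$ at the home of $b$ and $v=0$ elsewhere.

**Lemma 5.** There are $B_0$ and $\epsilon_1\in(0,\frac12]$ with the following property. Suppose $B\ge B_0$ and $|B\tau_t/p-1|\le\epsilon_1$ for $0\le t<B$. Then there is a $B$-round schedule, called a *block*, that is independent of the losses and of $h$, and that starts and ends with $a,b$ at home. For small $h$:

(a) From the reference state, it ends with $a=O(h^{p+1})$ and $b=\beta_h+O(h^{p+1})$.

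(b) For any two runs, let $D$ be their larger initial distance at the two homes, and $M$ their largest initial distance at any client. With $S=\sum_t\eta_t$, the final distances satisfy
$$D^+\le(1-\mu''S)D+Ch^{p+1}M,\qquad M^+\le2D+Ch^{p+1}M.$$

There is also a *closing block*, which ends with $\mathcal S$ rooted at the home of $a$, and for which the conclusions about $a$ hold. The constants and the threshold for $h$ are independent of $B$ and $(\tau_t)$.

*Proof.* **Construction.** By Lemma 1, any admissible control value is a combination of routines with intensities $\xi_\rho\ge0$. Triangulating the cones lets us choose these continuously, with $\xi_\rho\le C_{\mathcal G}\epsilon_0$. Let $\ell$ be the total duration of all routines, and let $\Lambda$ be $\ell$ times the number of placements. We require $\Lambda C_{\mathcal G}\epsilon_0\le1$.

For an integer $R$, a *sweep* performs each routine $R$ times in succession. It then holds each placement until that placement has been occupied for $\ell R$ rounds, counting the routines. Rearrangements between these stages add $O(1)$ rounds, so a sweep lasts $\Lambda R+O(1)$ rounds.

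A sweep starting at round $t$ uses the intensities of $c(x)$ at time $s=pt/B$. Repetition $\nu=0,\dots,R-1$ of routine $\rho$ has switch
$$\sigma=\min\{1,\max\{0,\Lambda R\xi_\rho-\nu\}\}.$$

The block has three stages.

1. For $K+p$ rounds, $a$ and $b$ hold. Every other client copies its parent in a spanning forest rooted at the two homes.
2. As many sweeps as fit are performed. Each jump is executed at the first sweep boundary at or after its time, by making the two registers adjacent and averaging.
3. The registers return home and hold. In a closing block, the last rounds are reserved for $\mathcal S$.

Only the switches depend on $x$, and they do so continuously.

**Accuracy.** Run (S3) in $\mathcal T$ from the reference state. The matrices are stochastic and $\sum_t\tau_t\le2p$. Induction on powers of $h$ shows that all values stay in a bounded subset of $\mathcal T$, independent of the schedule.

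Within a sweep, the values differ from those of its frozen run by $O(R/B)$. Each register occupies each client in a fraction $1/K$ of the placements. Each routine has at most one fractional switch. By Lemma 1, the register increments over a sweep are therefore
$$\frac{p\Lambda R}{B}\Big[\text{right side of (S4)}+O\Big(\frac1R+\epsilon_1+\frac RB\Big)\Big].$$
Only $O(R)$ rounds lie outside sweeps or in sweeps that straddle a breakpoint.

Let $\widetilde G(x)$ be the final value of $(a,b-\beta)$. In a closing block, read $b$ just before $\mathcal S$. The frozen run preserves both quantities, so $\widetilde G(x)\in\mathcal T_1^2$. The usual Gronwall estimate for Euler's method gives, uniformly for $|x|\le\varrho$,
$$|\widetilde G(x)-G(c(x))|=O(1/R+\epsilon_1+R/B).$$
Choose $R$ large, $\epsilon_1$ small and then $B_0$ large, so that this is at most $\varrho/2$. By Lemma 3, the continuous map $x\mapsto x-\widetilde G(x)$ takes the ball $|x|\le\varrho$ into itself. Brouwer's theorem gives an $x$ with $\widetilde G(x)=0$. Use this $x$.

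All Taylor coefficients of the errors in (a) now vanish through degree $p$, for all losses. Differentiating (S3) in $h$ and applying the discrete Gronwall inequality bounds the first $p+1$ derivatives near $h=0$, uniformly in the schedule. This proves (a).

**Contraction.** The difference of two runs satisfies
$$d(t+1)=\big(W(t)-\eta_tH(t)\big)d(t),$$
where $H(t)$ is block diagonal with $\mu I\preceq H_k(t)\preceq LI$. Split $d(0)$ into its part at the homes and the remainder, and propagate each by this linear recursion.

For the remainder, expand the product over stage 1. Each factor $W$ moves its support one level deeper into the forest, and factors $H$ do not enlarge the support. Every surviving term thus contains at least $p+1$ factors $\eta_tH(t)$. Later rounds multiply the maximum norm by at most $e^{LS}$. The remainder therefore contributes $O(h^{p+1}M)$.

The home part is bounded by $e^{LS}D\le2D$, which proves the bound on $M^+$. It differs by $O(hD)$ from its frozen run $d^0$, whose entries have norm at most $D$. For $i\in\{a,b\}$, its final value is
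$$d_i(0)-\sum_t\eta_t\sum_k\pi^i_k(t)H_k(t)d^0_k(t)+O(h^2D),$$
where the probability vector $\pi^i(t)$ is the row of $W(B-1)\cdots W(t+1)$ at the home of $i$.

Call a round *exceptional* if it belongs to a rearrangement, a jump, $\mathcal S$, or a routine repetition with nonzero switch. In every other round, $\pi^i(t)$ is supported on a client with $d^0_k(t)=d_i(0)$. The exceptional rounds carry a share
$$\kappa\le C'_{\mathcal G}\epsilon_0+O(1/R+R/B)$$
of $S$. The other rounds contribute $-\widehat Hd_i(0)$, where $(1-\kappa)\mu SI\preceq\widehat H\preceq LSI$. The final norm is therefore at most
$$\big(1-\mu S+\kappa(\mu+L)S+O(h^2)\big)D.$$
Fix $\epsilon_0$ at the outset so that $C'_{\mathcal G}\epsilon_0(\mu+L)<(\mu-\mu'')/2$. Take $R$ and $B_0$ large enough for this estimate as well. Since $S\asymp h$, (b) follows. ∎

## S6. Proof of Theorem 2

Run consecutive blocks with a common scale $h$, starting from a bounded state and ending with a closing block. At each block boundary, let $D$ and $M$ measure the distance to the reference state. A run started at that state moves by $O(h)$ during a block. Lemma 5 therefore gives
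$$D^+\le(1-\mu''S)D+Ch^{p+1}(M+1),\qquad M^+\le2D+Ch^{p+1}M+Ch.$$
For small $h$, the quantity $V=D+2Ch^{p+1}M$ satisfies
$$V^+\le(1-\mu'S)V+O(h^{p+1}).$$
Since $S\asymp h$, iteration gives $V=O(h^p+e^{-\mu'\sum\eta_t})$, and $M$ stays bounded. The closing block preserves this accuracy for $a$, and Lemma 4 transfers it to every client. Thus
$$\max_k\|w_k(T)-w^*\|\le C\Big(h^p+\exp\Big(-\mu'\sum\eta_t\Big)\Big),\tag{S9}$$
where the sum runs over the rounds of all the blocks.

For (ii), take $\mu'=\mu/2$, $B=B_0$ and $h=B\eta/p$. Then $\tau_t=p/B$, so the ordinary block $\mathcal B$ and the closing block $\mathcal B'$ do not depend on $\eta$. The claim is (S9).

For (i), choose $\varepsilon\in(0,1)$ and $\mu'<\mu$ with $(1-\varepsilon)\delta\mu'\ge q$. Choose $p\ge2q/\varepsilon$ and put $h=T^{-\varepsilon/2}$. Cut blocks backward from $T$, giving the block that ends at time $t$ the length $B=\lceil ph/\eta_t\rceil$. Stop when a block starts at or before $T^\varepsilon$.

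As $T\to\infty$, we have $B\to\infty$ and $B/t\to0$ uniformly over the blocks. Hence $B\tau_{t'}/p\to1$ uniformly over their rounds $t'$, and Lemma 5 applies. Before the first block, use $W=I$. This is local gradient descent with $\eta_t\le1/L$, so the models stay bounded.

The learning rates in the blocks sum to at least $(1-\varepsilon)\delta\log T-O(1)$. By (S9),
$$\max_k\|w_k(T)-w^*\|\le C\big(T^{-\varepsilon p/2}+T^{-(1-\varepsilon)\delta\mu'}\big)=O(T^{-q}).$$
For the finitely many horizons at which the blocks cannot be formed, use $W=I$ throughout. These horizons, and those at which $h$ is not yet small, are absorbed into $C$. ∎
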